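\documentclass[runningheads,a4paper,11pt]{llncs}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{enumerate}
\usepackage[left=1.2in,top=1.2in,right=1.2in,bottom=1.2in]{geometry}

\begin{document}

\title{Axioms That Force Hard Manipulation in Weighted Elections with Top-truncated Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Axioms That Force Hard Manipulation}
\institute{}
\maketitle

\begin{abstract}
Hardness of manipulation is usually proved by inspecting the procedure that defines a voting rule. We show that, when ballots may be truncated, it follows from axioms alone. Consider any rule that selects one winner from the total weights cast for the different ballots. Suppose that later preferences neither harm nor help earlier ones, that a bullet vote for the winner keeps it winning, that the candidates' names matter only in near-ties, and that solid coalitions are protected against vote splitting by a strictly better factor than under plurality. We prove that constructive and destructive weighted coalitional manipulation are then NP-hard, for every fixed number $m\geq 3$ of candidates. If the two tolerances in the axioms are polynomial in $m$, both problems are strongly NP-hard when $m$ is part of the input, and W[1]-hard in $m$ with unary weights. No elimination structure, continuity or computability is assumed. None of the axioms can be omitted: without any one of them there is a three-candidate rule for which both problems are in P.
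\end{abstract}

\section{Introduction}
Strategic voting cannot be eliminated by a clever choice of voting rule. Bartholdi, Tovey and Trick proposed to make it computationally difficult instead \cite{btt}, and the complexity of manipulation has since been determined for a long list of rules \cite{orlin,coleman,csl}. Someone who chooses a rule, however, usually starts from the properties it should have. It is therefore natural to ask whether desirable properties can by themselves guarantee that manipulation is hard.

The question is especially pressing when voters may rank only their first few choices. Narodytska and Walsh \cite{nw}, Menon and Larson \cite{ml}, and Fitzsimmons and Hemaspaandra \cite{fh} found that hardness then depends on how truncated ballots are counted. Menon and Larson show that weighted manipulation is easy for every scoring rule under the round-up convention, and for their version of maximin, because the manipulators do best by listing their favorite alone. The single transferable vote (STV), by contrast, gives them nothing for truncating and stays hard. Insensitivity to truncation cannot be the whole explanation, since plurality has it too.

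Several earlier results cover many rules at once. Hemaspaandra and Hemaspaandra classify all scoring rules on complete ballots \cite{hh}; through Young's characterization \cite{young}, this can be read as a statement about consistent rules. Coleman and Teague treat the elimination versions of scoring rules \cite{coleman}, and Menon and Larson carry this over to truncated ballots \cite{ml}. Conitzer and Sandholm create hardness by adding a preround \cite{tweaks}. Each of these reductions works with an explicit description of the rule. On the axiomatic side, Woodall introduced later-no-harm and later-no-help, and showed that together with respect for majorities they conflict with monotonicity \cite{woodall87,woodall97}. STV has been characterized by Freeman, Brill and Conitzer \cite{fbc} and by Lederer \cite{lederer}, and its extension to weak orders by Delemazure and Peters \cite{dp}. These characterizations either start from elimination rules or use an axiom about deleting the bottom candidate of a social ranking.

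Here we derive hardness from axioms that concern only the winner, on one fixed set of candidates, and that do not determine the rule. Informally, \emph{an anonymous rule that is insensitive to truncation, is neutral up to ties, and never punishes a bullet vote must either share plurality's worst case for vote splitting or be NP-hard to manipulate by weighted coalitions} (Theorem~\ref{main}). With polynomial tolerances and a growing number of candidates the hardness is strong, so it does not depend on exponentially large weights (Theorem~\ref{strong}). Every axiom is needed (Theorem~\ref{tight}).

For STV itself, hardness is well known \cite{orlin,csl}, and the examples we know of rules satisfying the axioms are variants of STV. What we prove is that no rule with these properties, however it is defined, escapes hardness. The main step shows that in certain nearly tied elections any such rule acts as if it eliminated the candidate with the fewest first preferences, whatever a small coalition writes on its ballots. The longer proofs are in the appendix.

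\section{Preliminaries}
Let $C$ be a set of $m\geq 3$ candidates. A \emph{ballot} is a non-empty sequence of distinct candidates, best first, and the ballot $(x)$ is a \emph{bullet vote} for $x$. Voters have positive integer weights. A \emph{profile} $P$ records the total weight $P(b)$ cast for each ballot $b$. The distance between two profiles is $\|P-P'\|=\sum_b|P(b)-P'(b)|$. For a permutation $\sigma$ of $C$, the profile $\sigma P$ is obtained by renaming the candidates on every ballot.

We write $n_x$ for the weight of the ballots that rank $x$ first, $n(P)$ for the vector $(n_x)_{x\in C}$, and $\ell_x$ for the weight of the ballots that list $x$ anywhere. A ballot is \emph{solid} for a set $Z\subseteq C$ if its first $|Z|$ entries are the members of $Z$, in any order. The weight of these ballots is $s_Z$.

\subsection{Voting Protocols}
A \emph{rule} $f$ maps every non-zero profile to one winner in $C$. Thus rules are anonymous, and tie-breaking is part of the rule. We consider the following axioms, of which the first three are Woodall's \cite{woodall97}.

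\begin{enumerate}[({A}1)]
\item \textbf{Later-no-harm:} If $x$ wins, it still wins after further candidates are appended to a ballot that lists $x$.
\item \textbf{Later-no-help:} If $x$ loses, it still loses after further candidates are appended to a ballot that lists $x$.
\item \textbf{Mono-add-plump:} If $x$ wins, it still wins after a bullet vote for $x$ is added.
\item \textbf{Protection against vote splitting:} There is a $\delta\in(0,1)$ such that, whenever $y$ wins and $Z$ is a set of at least two candidates other than $y$,
\[ s_Z\leq(1-\delta)\,|Z|\,\ell_y . \]
\item \textbf{Neutrality up to ties:} There is an integer $D\geq0$ such that for every profile $P$ there is a profile $P'$ with $\|P-P'\|\leq D$ and $f(\sigma P')=\sigma(f(P))$ for all permutations $\sigma$.
\end{enumerate}

Axiom (A4) is a coalitional variant of Woodall's plurality criterion \cite{woodall97}, in the spirit of the quotas of Kondratev and Nesterov \cite{kn}. Under plurality, the winner $y$ satisfies
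\[ s_Z\leq\sum_{z\in Z}n_z\leq|Z|\,n_y\leq|Z|\,\ell_y , \]
and the factor $|Z|$ is approached when the supporters of $Z$ divide their first preferences evenly. So (A4) asks for some improvement on plurality's factor, however small. Axiom (A5) allows ties to be broken by name. It only requires that a change of at most $D$ votes makes the victory independent of the names.

Two profiles are \emph{$x$-equivalent} if they coincide after everything that follows $x$ is deleted from every ballot. Under (A1) and (A2), $x$ wins in both of two $x$-equivalent profiles or in neither. This is the only way in which we use these two axioms.

The axioms are satisfied by STV and by the following generalization of it. A \emph{nomination runoff} eliminates one candidate per round until one is left. The \emph{tally} of a remaining candidate is the weight of the ballots on which it is the first remaining candidate. A ballot is \emph{transferred} if its first entry has been eliminated but it still lists a remaining candidate. In each round at least two remaining candidates are nominated, and the nominee with the lowest tally is eliminated, with ties broken by a fixed order. The nominees may be any function, commuting with renaming, of the set of remaining candidates and of the transferred ballots, each read up to its first remaining candidate. This function need not be computable. Nominating everyone gives STV.

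\begin{theorem}\label{examples}
Every nomination runoff satisfies (A1)--(A5) with $\delta=1/2$ and $D=m(m-1)/2$.
\end{theorem}

For instance, one may nominate the candidates that hold no transferred ballot if there are at least two of them, and everyone otherwise. If the ballots $(d,a)$, $(a,b)$, $(b,a)$, $(c)$ have weights $1,3,5,7$, this rule elects $a$, whereas STV elects $b$.

\subsection{Manipulation}
We study the two problems of Conitzer, Sandholm and Lang \cite{csl}. As in \cite{ml}, every voter may cast a truncated ballot.

\begin{definition}[CWCM]
An instance of Constructive Weighted Coalitional Manipulation consists of the non-manipulators' profile, the manipulators' weights, and a candidate $p$. The question is whether each manipulator can be assigned a ballot so that $p$ wins.
\end{definition}

\begin{definition}[DWCM]
Destructive Weighted Coalitional Manipulation has a candidate $h$ in place of $p$, and asks for an assignment under which $h$ loses.
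\end{definition}

\subsection{Computational Complexity}
Our reductions start from the following problem.

\begin{definition}[$k$-Way Partition]
Given positive integers $a_1,\dots,a_t$ with sum $kB$, where $B$ is a positive integer, decide whether they can be divided into $k$ parts of sum $B$ each.
\end{definition}

The problem is NP-complete for every fixed $k\geq2$: the case $k=2$ is Partition, and one can add $k-2$ items of size $B$. It is strongly NP-complete when $k$ is part of the input, since it includes 3-Partition \cite{gj}. Jansen et al.\ prove that Bin Packing with numbers in unary is W[1]-hard when parameterized by the number $k$ of bins \cite{jkms}. Filling the spare capacity with items of size $1$ gives the same result for $k$-Way Partition.

\section{Nearly Tied Elections}\label{local}
Throughout this section $f$ satisfies (A1)--(A5). Put $\eta=\delta/4$ and fix a positive integer $N$. An integer vector $n=(n_x)_{x\in C}$ is \emph{balanced} if
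\[ N\leq n_x\leq(1+\eta)N\qquad\text{for all }x\in C. \]
For a candidate $h$, let $Q_h(n)$ be the profile with weight $n_h$ on $(h)$ and weight $n_y$ on $(y,h)$ for each $y\neq h$.

We will determine when $h$ wins in profiles close to $Q_h(n)$. Call a profile $P$ \emph{$h$-centered} if $n(P)$ is balanced and the ballots that have $h$ in neither first nor second place weigh at most $\eta N$ in total. We call those ballots \emph{stray}. In the reduction, the manipulators' ballots may be stray in arbitrary ways.

\subsection{Removing the Stray Ballots}
Axioms (A1) and (A2) do not prevent the later preferences of $z$'s supporters from affecting $h$. We first show that they cannot do so in an $h$-centered profile. The reason is that, without changing whether $h$ wins, we can make $z$ its only rival.

For an $h$-centered profile $P$ and $z\neq h$, define $P^z$ as follows. Delete everything after $h$ on each ballot, and then append $z$ to each ballot that ends in $h$ and does not list $z$. The profiles $P$ and $P^z$ are $h$-equivalent.

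\begin{lemma}\label{pair}
If $P$ is $h$-centered and $z\neq h$, then $f(P^z)\in\{h,z\}$.
\end{lemma}
\begin{proof}
Every ballot that is not stray becomes $(h,z)$, $(z,h)$, or $(y,h,z)$ for some other candidate $y$. Hence in $P^z$ we have $s_{\{h,z\}}\geq n_h+n_z-\eta N\geq(2-\eta)N$, while $\ell_y\leq n_y+\eta N\leq(1+2\eta)N$ for each $y\notin\{h,z\}$. Since
\[ 2(1-\delta)(1+2\eta)=2-\delta-\delta^2<2-\eta, \]
axiom (A4) excludes every such $y$. \qed
\end{proof}

\begin{lemma}\label{stray}
If $P$ is $h$-centered, then $h$ wins in $P$ if and only if it wins in $Q_h(n(P))$.
\end{lemma}
\begin{proof}
Fix $z\neq h$, and obtain $R$ from $P$ by replacing every ballot that begins with $z$ by $(z,h)$. Then $R$ is $h$-centered and $n(R)=n(P)$. The profiles $P^z$ and $R^z$ differ only in what follows $z$ on ballots that begin with $z$, so they are $z$-equivalent. Therefore
\[ f(P)=h\iff f(P^z)=h\iff f(P^z)\neq z\iff f(R^z)\neq z , \]
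by $h$-equivalence, Lemma~\ref{pair}, and $z$-equivalence, in that order. The first two steps applied to $R$ show that the last condition is equivalent to $f(R)=h$.

Make this replacement for each $z\neq h$ in turn. The resulting profile is $h$-equivalent to $Q_h(n(P))$. \qed
\end{proof}

\subsection{Counting the Losers}
Nothing in the axioms says that a candidate is eliminated. The next lemma nevertheless singles out exactly one candidate that loses even when it is everyone else's second choice. It is related to a theorem of Holzman and Moulin, by which an impartial nomination rule cannot satisfy both positive and negative unanimity \cite{hm}. The voters who rank $x$ first play the part of their agent $x$, whose message cannot affect whether $x$ wins.

\begin{lemma}\label{count}
For every balanced $n$ there is exactly one candidate $x$ that loses in $Q_x(n)$.
\end{lemma}
\begin{proof}
Identify $C$ with the integers modulo $m$. For a non-empty set $Z\subseteq C$, let $P_Z$ be the following profile. For each $y\in C$, it has weight $n_y$ on the ballot that begins with $y$ and continues with the members of $Z\setminus\{y\}$, in the order in which they occur in $y+1,y+2,\dots,y+m-1$. In particular, $P_{\{x\}}=Q_x(n)$.

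In $P_Z$ we have $s_Z\geq|Z|N$, and $\ell_y=n_y\leq(1+\eta)N$ for $y\notin Z$. As $(1-\delta)(1+\eta)<1$, axiom (A4) gives
\begin{equation}\label{inside}
f(P_Z)\in Z\qquad\text{whenever }|Z|\geq2 .
\end{equation}

Now let $x\in Z$ and $x+1\notin Z$. Adding $x+1$ to $Z$ leaves the ballot that begins with $x+1$ unchanged, and on every other ballot it inserts $x+1$ directly after $x$. So $P_Z$ and $P_{Z\cup\{x+1\}}$ are $x$-equivalent. This pairs off the sets that contain $x$, and the two sets in a pair have sizes of opposite parity. Writing $[\,\cdot\,]$ for the indicator of a statement, we get
\[ \sum_{Z\ni x}(-1)^{|Z|}\,[f(P_Z)=x]=0\qquad\text{for every }x\in C. \]
Add these $m$ equations and use (\ref{inside}). If $w$ is the number of candidates $x$ that win in $Q_x(n)$, then
\[ 0=\sum_{Z\neq\emptyset}(-1)^{|Z|}\,[f(P_Z)\in Z]=-w+\sum_{j=2}^m(-1)^j\binom mj=-w+m-1 . \]
Hence $w=m-1$. \qed
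\end{proof}

We denote the candidate of Lemma~\ref{count} by $e(n)$.

\subsection{Identifying the Loser}
So far only (A1), (A2) and (A4) have been used. The other two axioms show that $e(n)$ has the fewest first preferences, up to the tolerance $D$. Call $n$ \emph{well balanced} if $N+D\leq n_x\leq(1+\eta)N-D$ for all $x$.

\begin{lemma}\label{smallest}
If $n$ is well balanced and $n_y>n_d+D$ for some candidates $y$ and $d$, then $e(n)\neq y$.
\end{lemma}
\begin{proof}
Suppose that $e(n)=y$, so that $z=f(Q_y(n))\neq y$. By (A5) there is a profile $P'$ within distance $D$ of $Q_y(n)$ such that $f(\sigma P')=\sigma(z)$ for all $\sigma$. The vector $u=n(P')$ is balanced, and $u_y>u_d$. The existence of a well balanced vector implies $D\leq\eta N$, so $P'$ is $y$-centered. Since $f(P')=z\neq y$, Lemma~\ref{stray} gives $e(u)=y$.

Let $\sigma$ exchange $y$ and $d$, and put $u'=n(\sigma P')$. The profile $\sigma P'$ is $d$-centered and its winner is $\sigma(z)\neq d$. Hence $e(u')=d$.

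Let $v$ be obtained from $u$ by lowering the entry of $y$ to $u_d$. This vector is balanced, and it is also obtained from $u'$ by lowering the entry of $d$ to $u_d$. The profile $Q_y(u)$ is $Q_y(v)$ with additional bullet votes for $y$. As $y$ loses in the former, (A3) implies that it loses in the latter, so $e(v)=y$. In the same way, $e(u')=d$ implies $e(v)=d$. This contradicts Lemma~\ref{count}. \qed
\end{proof}

\begin{theorem}\label{structure}
Let $f$ satisfy (A1)--(A5), and let $P$ be an $h$-centered profile for which $n=n(P)$ is well balanced.
\begin{enumerate}[(a)]
\item If $n_h>n_z+D$ for some $z\neq h$, then $f(P)=h$.
\item If $n_z>n_h+D$ for all $z\neq h$, then $f(P)\neq h$, and $f(P^p)=p$ for every $p\neq h$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{smallest} gives $e(n)\neq h$ in case (a), and $e(n)=h$ in case (b). Lemma~\ref{stray} then decides whether $h$ wins in $P$. In case (b), $h$ also loses in the $h$-equivalent profile $P^p$, so $p$ wins there by Lemma~\ref{pair}. \qed
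\end{proof}

\section{Constructive and Destructive Manipulation}
By Theorem~\ref{structure}, a small coalition can defeat $h$ only by lifting \emph{every} other candidate to about the level of $h$ in first preferences. If it has just enough weight for this, it must solve a partition problem. Conitzer, Sandholm and Lang use this idea for three-candidate STV \cite{csl}. Theorem~\ref{structure} makes it available for every rule that satisfies the axioms, and for any number of candidates.

\begin{theorem}\label{main}
Let $m\geq3$, and let $f$ be any rule on $m$ candidates that satisfies (A1)--(A5). Then CWCM and DWCM with top-truncated ballots are NP-hard for $f$. In fact, it is NP-hard to distinguish instances in which the manipulators can elect a given candidate $p$ from instances in which a given $h\neq p$ wins however they vote.
\end{theorem}

The reduction is from $(m-1)$-Way Partition, and the numbers it produces are polynomial in the sum of the items, $D$ and $1/\delta$. We therefore also get hardness for small weights.

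\begin{theorem}\label{strong}
For each $m\geq3$, let $f_m$ be a rule on $m$ candidates that satisfies (A1)--(A5), with $D$ and $1/\delta$ bounded by a polynomial in $m$. If $m$ is part of the input and all weights are written in unary, then CWCM and DWCM with top-truncated ballots are NP-hard, and they are W[1]-hard when parameterized by $m$.
\end{theorem}

With three candidates, (A4) can be replaced by a more familiar condition. Say that a rule \emph{respects pairs at quota $q$} if the winner belongs to $Z$ whenever $|Z|=2$ and $s_Z$ exceeds $q$ times the total weight. Woodall's majority criterion, also known as mutual majority, implies this with $q=1/2$. The following is thus a computational counterpart of his impossibility theorem \cite{woodall87}.

\begin{corollary}\label{quota}
If a three-candidate rule satisfies (A1), (A2), (A3) and (A5), and respects pairs at some quota $q<2/3$, then CWCM and DWCM with top-truncated ballots are NP-hard for it.
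\end{corollary}
\begin{proof}
In place of $\eta=\delta/4$, choose a rational $\eta>0$ with $(2-\eta)/(3+3\eta)>q$. Axiom (A4) and the value of $\eta$ enter the proof of Theorem~\ref{main} only through Lemma~\ref{pair} and statement (\ref{inside}). The latter is trivial for $Z=C$. In the remaining cases $Z$ is a pair with $s_Z\geq(2-\eta)N$, and the total weight is at most $3(1+\eta)N$, so the winner lies in $Z$. \qed
\end{proof}

The bound $2/3$ is sharp unless P${}={}$NP, since plurality respects pairs at quota $2/3$ and satisfies the other hypotheses.

\section{Manipulation when an Axiom is Dropped}
Finally, we check that Theorem~\ref{main} has no redundant hypothesis.

\begin{theorem}\label{tight}
For each of (A1)--(A5) there is a three-candidate rule that satisfies the other four axioms and for which CWCM and DWCM with top-truncated ballots are in P. For (A4) the rule is plurality, which satisfies the inequality of (A4) with $\delta=0$.
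\end{theorem}

Under each of these rules, a coalition that can elect a candidate can do so with all of its members casting the same ballot.

\section{Conclusion and Future Work}
We have shown that the hardness of weighted manipulation under STV is a consequence of a few of its properties, and is shared by every rule that has them. Table~\ref{summary} collects the results.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|c|}
\hline
\textbf{Axioms} & \textbf{Rule} & \textbf{CWCM and DWCM}\\ \hline
All, fixed $m\geq3$ & any & NP-hard\\
All, growing $m$, polynomial $D$ and $1/\delta$ & any & strongly NP-hard\\ \hline
All but (A1), $m=3$ & most often listed & P\\
All but (A2), $m=3$ & penalized plurality & P\\
All but (A3), $m=3$ & drop the leader & P\\
All but (A4), $m=3$ & plurality & P\\
All but (A5), $m=3$ & drop a fixed candidate & P\\ \hline
\end{tabular}
\medskip
\caption{Complexity of weighted manipulation with top-truncated ballots under the axioms. The last five rules are defined in the proof of Theorem~\ref{tight}.}
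\label{summary}
\end{table}

Our results concern weighted coalitions in the worst case. STV is also hard for a single unweighted manipulator \cite{orlin}, and we do not know which axioms explain that. The argument above controls only the first elimination, and Theorem~\ref{examples} shows that the present axioms leave much freedom in later rounds. It would also be interesting to know whether independence of clones can replace (A4) for all $m$. The obstacle is that a single stray ballot can destroy a clone set. A third question is whether later-no-help remains necessary when (A4) is required with $\delta=1/2$.

\begin{thebibliography}{20}

\bibitem{orlin}
Bartholdi~III, J.J., Orlin, J.B.: Single transferable vote resists strategic voting. Social Choice and Welfare 8(4), 341--354 (1991)

\bibitem{btt}
Bartholdi~III, J.J., Tovey, C.A., Trick, M.A.: The computational difficulty of manipulating an election. Social Choice and Welfare 6(3), 227--241 (1989)

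\bibitem{coleman}
Coleman, T., Teague, V.: On the complexity of manipulating elections. In: Proceedings of CATS, pp. 25--33 (2007)

\bibitem{tweaks}
Conitzer, V., Sandholm, T.: Universal voting protocol tweaks to make manipulation hard. In: Proceedings of IJCAI (2003)

\bibitem{csl}
Conitzer, V., Sandholm, T., Lang, J.: When are elections with few candidates hard to manipulate? Journal of the ACM 54(3), 14 (2007)

\bibitem{dp}
Delemazure, T., Peters, D.: Generalizing instant runoff voting to allow indifferences. arXiv:2404.11407 (2024)

\bibitem{fh}
Fitzsimmons, Z., Hemaspaandra, E.: Complexity of manipulative actions when voting with ties. In: Proceedings of ADT (2015)

\bibitem{fbc}
Freeman, R., Brill, M., Conitzer, V.: On the axiomatic characterization of runoff voting rules. In: Proceedings of AAAI (2014)

\bibitem{gj}
Garey, M.R., Johnson, D.S.: Computers and Intractability. W.H. Freeman (1979)

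\bibitem{hh}
Hemaspaandra, E., Hemaspaandra, L.A.: Dichotomy for voting systems. Journal of Computer and System Sciences 73(1), 73--83 (2007)

\bibitem{hm}
Holzman, R., Moulin, H.: Impartial nominations for a prize. Econometrica 81(1), 173--196 (2013)

\bibitem{jkms}
Jansen, K., Kratsch, S., Marx, D., Schlotter, I.: Bin packing with fixed number of bins revisited. Journal of Computer and System Sciences 79(1), 39--49 (2013)

\bibitem{kn}
Kondratev, A.Y., Nesterov, A.S.: Measuring majority power and veto power of voting rules. Public Choice 183, 187--210 (2020)

\bibitem{lederer}
Lederer, P.: Characterizations of sequential scoring rules in rank aggregation. arXiv:2612.04276 (2026)

\bibitem{ml}
Menon, V., Larson, K.: Complexity of manipulation in elections with top-truncated ballots. arXiv:1505.05900 (2015)

\bibitem{nw}
Narodytska, N., Walsh, T.: The computational impact of partial votes on strategic voting. In: Proceedings of ECAI, pp. 657--662 (2014)

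\bibitem{woodall87}
Woodall, D.R.: An impossibility theorem for electoral systems. Discrete Mathematics 66, 209--211 (1987)

\bibitem{woodall97}
Woodall, D.R.: Monotonicity of single-seat preferential election rules. Discrete Applied Mathematics 77(1), 81--98 (1997)

\bibitem{young}
Young, H.P.: Social choice scoring functions. SIAM Journal on Applied Mathematics 28(4), 824--838 (1975)

\end{thebibliography}

\appendix
\section*{Appendix: Proofs}

\subsubsection{Proof of Theorem \ref{examples}.}
While $x$ remains, neither the tallies nor the nominations depend on anything written after $x$. This gives (A1) and (A2).

A bullet vote is never transferred. Adding one for the winner therefore leaves every nomination and every elimination unchanged, which gives (A3).

For (A4), note that the largest tally among the remaining candidates never decreases, because the eliminated candidate has a fellow nominee whose tally is at least as large. Let $y\notin Z$ be the winner. Just before the last member of $Z$ is eliminated, its tally is at least $s_Z$. When only $y$ remains, its tally is $\ell_y$. Hence $s_Z\leq\ell_y\leq\frac12|Z|\,\ell_y$.

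For (A5), add $j-1$ bullet votes for the $j$th candidate eliminated, and $m-1$ for the winner. This adds $m(m-1)/2$ votes. By induction on the rounds, the nominees are as before, and the same candidate is eliminated, now with a strictly lower tally than every other nominee. The tie-breaking order is never consulted, so the count commutes with renaming. \qed

\subsubsection{Proof of Theorem \ref{main}.}
Decreasing $\delta$ weakens (A4), so we may assume that $\delta$ is rational. Let $k=m-1$, and let $a_1,\dots,a_t$ be an instance of $k$-Way Partition with sum $kB$. Put
\[ L=2D+2,\qquad T=LkB,\qquad N=\lceil(2D+2T)/\eta\rceil . \]
Choose two distinct candidates $h$ and $p$. The non-manipulators' weights and ballots are
\begin{align*}
N+LB-1&:\ (h,p),\\
N+D&:\ (p,h),\\
N+D&:\ (z,h,p)\quad\text{for each }z\notin\{h,p\}.
\end{align*}
There are $t$ manipulators, with weights $La_1,\dots,La_t$ and total weight $T$.

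Let $P$ be the profile that results from any choice of their ballots, and let $n=n(P)$. Every entry of $n$ is at least $N+D$, since $LB-1\geq D$. Every entry is at most $N+D+2T\leq(1+\eta)N-D$. Only the manipulators' ballots can be stray, and $T\leq\eta N$. So $P$ is $h$-centered, $n$ is well balanced, and Theorem~\ref{structure} applies.

Suppose that a partition exists. Match its $k$ parts with the $k$ candidates other than $h$. Let the manipulators in the part of $p$ vote $(p,h)$, and let those in the part of any other $z$ vote $(z,h,p)$. Then
\[ n_z=N+D+LB=n_h+D+1\qquad\text{for all }z\neq h, \]
and $P^p=P$. By Theorem~\ref{structure}(b), $p$ wins.

Suppose that no partition exists, and let the manipulators vote arbitrarily. For $z\neq h$, let $A_z$ be the sum of the $a_i$ over the manipulators who rank $z$ first. These $k$ numbers add up to at most $kB$. If all of them were at least $B$, they would all equal $B$ and would give a partition. Hence $A_z\leq B-1$ for some $z$, and for this candidate
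\[ n_z\leq N+D+L(B-1)=(N+LB-1)-(D+1)<n_h-D . \]
By Theorem~\ref{structure}(a), $h$ wins.

The construction takes polynomial time. It is a reduction both to CWCM for $p$ and to DWCM against $h$. \qed

\subsubsection{Proof of Theorem \ref{strong}.}
Increasing $D$ or decreasing $\delta$ weakens the axioms. We may therefore take $D=1/\delta=r(m)$ for a fixed polynomial $r$ with positive integer coefficients. Given a unary instance of $k$-Way Partition with $k\geq2$, apply the construction in the proof of Theorem~\ref{main} with $m=k+1$. It never evaluates $f_m$, and all the weights it produces are bounded by a polynomial in $k$ and $B$. So it runs in polynomial time even with unary output, and it maps the parameter $k$ to $k+1$. Both claims now follow from the corresponding hardness results for $k$-Way Partition. \qed

\subsubsection{Proof of Theorem \ref{tight}.}
All ties below are broken by a fixed order. For each rule we show that, if the manipulators can elect $p$, they can do so by all casting the same ballot. Trying every ballot then solves CWCM. To solve DWCM, solve CWCM for each of the two candidates other than $h$.

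\paragraph{Without (A1).}
Elect the candidate $x$ with the largest $\ell_x$. Appending candidates after $x$ can only raise the scores of its rivals, which gives (A2). A bullet vote for the winner makes it the strict leader, which gives (A3), and (A5) with $D=1$. If $y$ wins and $z\in Z$, then $s_Z\leq\ell_z\leq\ell_y$, so (A4) holds with $\delta=1/2$. The ballot $(p)$ is optimal for every manipulator.

\paragraph{Without (A2).}
Let $n_{xz}$ be the weight of the ballots that begin with $x,z$. For $\{x,y,z\}=C$, define the \emph{penalty} of $y$ as
\[ \pi_y=\tfrac12\max\bigl\{0,\ \min\{2n_{xz}-n_x,\ 2n_{zx}-n_z\}\bigr\}, \]
and elect the candidate with the largest score $n_y-\pi_y$.

Appending candidates to a ballot that lists $x$ matters only if that ballot is $(x)$. In that case the score of $x$ is unchanged and the other scores cannot rise, so (A1) holds. A bullet vote for $x$ raises the score of $x$ by $1$ and each other score by at most $1/2$. This gives (A3), and (A5) with $D=1$.

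For (A4), let $y$ win. We have $\pi_x\leq n_{zy}\leq\ell_y-n_y$. So $n_x-\pi_x\leq n_y-\pi_y$ implies $n_x\leq\ell_y-\pi_y$, and likewise $n_z\leq\ell_y-\pi_y$. Suppose that $s_{\{x,z\}}=n_{xz}+n_{zx}>1.9\,\ell_y$. Each of the two terms is at most $\ell_y$, so each exceeds $0.9\,\ell_y$. Then $\pi_y\geq0.4\,\ell_y$, and so $n_x\leq0.6\,\ell_y<n_{xz}$, which is impossible. Thus (A4) holds with $\delta=1/20$.

Now suppose that the manipulators elect $p$, and call the other candidates $y$ and $z$. A positive $\pi_y$ requires $n_{pz}>n_p/2$, and a positive $\pi_z$ requires $n_{py}>n_p/2$. These cannot both hold, so we may assume that $\pi_z=0$. First change to $(p,z)$ every manipulator's ballot that begins with $p$. The scores of $p$ and $z$ stay the same, and that of $y$ does not rise. Then change the other manipulators' ballots to $(p,z)$, one unit of weight at a time. Each step raises $n_p$ by $1$, raises neither $n_y$ nor $n_z$, and changes each penalty by at most $1/2$. So the lead of $p$ over each rival never shrinks, and $p$ still wins.

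\paragraph{Without (A3).}
Drop the candidate with the most first preferences, and hold a pairwise vote between the other two, in which each ballot counts for the first of them that it lists. Whether $x$ wins does not depend on anything written after $x$, so (A1) and (A2) hold. The winner $y$ beats or ties a member of $Z=C\setminus\{y\}$ in the pairwise vote, so $s_Z\leq\ell_y$ and (A4) holds with $\delta=1/2$. Two bullet votes for the dropped candidate and one for the winner make both decisions strict, so (A5) holds with $D=3$. If $p$ wins with $z$ dropped, then it also wins when every manipulator votes $(z,p)$.

\paragraph{Without (A4).}
Plurality reads only first preferences. It satisfies (A1), (A2), (A3), and (A5) with $D=1$, and the ballot $(p)$ is optimal. The inequality with $\delta=0$ was verified in Section 2.

\paragraph{Without (A5).}
Drop a fixed candidate and hold a pairwise vote between the other two. Axioms (A1), (A2) and (A4) hold as for the rule that drops the leader. Axiom (A3) is immediate, and the ballot $(p)$ is optimal. \qed

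\end{document}
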